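# Alternates by Lot: Fair, Efficient, and Robust Replacement in Citizens' Assemblies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The members of a *citizens' assembly* are drawn by lot, but the *alternates* who replace dropouts are not. Assos, Baharav, Flanigan, and Procaccia (EC 2025) choose alternates by integer programming, and ask for algorithms that optimally trade the randomness of sortition against robustness to dropout. We answer with a polynomial-time lottery that handles any linear fairness constraints and any dropout distribution that can be sampled. With a factor $1+\varepsilon$ more alternates, it comes within $O(\sqrt{|F|}/\varepsilon)$ seats per quota of the expected misrepresentation of the best fair lottery, where $|F|$ is the number of features. This error is independent of the panel size, the pool size, and the number of quotas. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, it is optimal for polynomial-time algorithms, even with independent dropouts and no fairness constraints. The same lottery withstands an adversary who picks the dropouts after seeing the alternates, with an error that we determine up to a doubly logarithmic factor.

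## 1 Introduction

A citizens' assembly makes two claims to speak for the public. Its members resemble the population, as enforced by *quotas* on features such as age and education. They are also chosen by a lottery that gives every volunteer a fair chance. Selection algorithms reconcile these goals when the panel is first drawn [Flanigan et al., 2021]. Some panelists then drop out, often too late for new recruitment, and their seats go to *alternates* who were retained in advance.

**State of the art: deterministic alternates.** Assos et al. [2025] sample dropout sets and solve an integer program for the alternate set that best repairs the quotas on the sample. This method has no polynomial running time guarantee. It also gives up the lottery, since one volunteer may be certain to be retained while another has no chance. They leave open how to randomize optimally, and how to protect against unlucky or adversarial dropouts.

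> ***Research question:*** *Can alternates be drawn by a fair lottery, in polynomial time, so that they restore representation nearly as well as any equally fair method could?*

**Problem setup.** Selection has two stages. First, we retain a set $A$ of at most $a$ volunteers. Then a set $D$ of panelists drops out, and we seat replacements $R\subseteq A$ with $|R|\le |D|$. Fairness constrains the probabilities $\Pr[i\in A]$, and the loss measures the remaining quota violations.

**Key challenge.** If people were divisible, this would be a linear program. The difficulty lies in rounding its solution *before* $D$ is known. Discrepancy methods, which round a fractional panel accurately [Flanigan et al., 2020], preserve one vector of group counts. Here we must preserve the ability to produce exponentially many such vectors. Plain random sampling treats all of them alike, but its errors grow like the square root of the group sizes.

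**Approach: let the second stage absorb the noise.** We inflate the fractional solution by $1+\varepsilon$ and round it with fair coin flips that ignore all features. The sampling error can be large, but we prove that the small surplus of alternates lets the second stage cancel almost all of it.

**Contributions.** In **Section 3**, we show that every fractional plan can be implemented by a lottery, with an expected error of $O(\sqrt{|F|}/\varepsilon)$ seats per quota (Theorem 3.1). Up to this error, the best trade-off between fairness and robustness is therefore the value of a linear program, and it can be attained in polynomial time (Theorem 3.2).

In **Section 4**, we show that with high probability a single draw works for all dropout sets at once. The error in every quota is $O((L+\sqrt{|F|L})\log L/\varepsilon)$, where $L$ is logarithmic in the instance size (Theorem 4.1). This gives guarantees for minimax and tail objectives.

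In **Section 5**, we prove lower bounds. The error $\sqrt{|F|}/\varepsilon$ is optimal for polynomial-time algorithms, already in the original model of Assos et al. (Theorem 5.1). The bound of Section 4 is optimal up to the factor $\log L$, regardless of running time (Theorem 5.2).

In **Section 6**, we let the alternates drop out as well.

**Related work.** Algorithmic work on sortition mostly concerns the initial panel [Flanigan et al., 2020, 2021; de Azevedo and Gölz, 2026]. Closest to us, after Assos et al., are Gambhir et al. [2025], who draw a fair, dropout-robust *panel* by solving a fractional problem and rounding it. Their model has no replacement stage, and their bound on the rounding error grows like the square root of a group's size in the pool. For rounding a single vector, error $O(\sqrt{|F|})$ is now achievable [Guo et al., 2026], and doing better is hard [Charikar et al., 2011]. Our results show that committing before the target is known costs a further factor $\Theta(1/\varepsilon)$ in the expected loss.

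Our lottery is the bitwise rounding scheme of Doerr [2006], and our second stage is a bounded version of the calibration estimators of Deville and Särndal [1992]. The new part is their analysis. Lemma 3.3 uses repeated truncation in the spirit of Lyubarskii and Vershynin [2010]. Lemma 4.3 builds on the idea, from Reis and Rothvoss [2026], of following the volume of a body from which random segments are subtracted. We replace volume by a noise distribution like those that Dagan and Kur [2022] designed for differential privacy. For independent samples, Alishahi et al. [2026] prove a two-sided form of inequality (4) below. In our units, their error is $\sqrt{|F|}\log(1/\delta)/\varepsilon$ times the cube of a logarithm.

## 2 Model

We use the model of Assos et al. An instance has a ***panel*** $K$ of $k$ agents, a disjoint ***pool*** $N$ of $n$ agents, and an integer ***budget*** $1\le a\le n$. Each agent has one value for each ***feature*** in $F$. Each feature-value pair $j\in FV$ defines a group with integer ***quotas*** $l_j\le u_j$, where $u_j\ge1$. The panel satisfies all quotas.

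Let $d=|FV|+1$ and $t=|F|+1$. We describe agent $i$ by a vector $w_i\in\{0,1\}^d$ that records their groups and has an extra coordinate $0$, always equal to $1$, which counts heads. Thus $\|w_i\|_2^2=t$. For $y\in\mathbb R^N$, write $Wy=\sum_i y_iw_i$ and $|y|=\sum_i y_i$. We identify sets with their indicator vectors. The letter $C$ denotes absolute constants, which may differ between occurrences.

**Evaluating an alternate set.** If $D\subseteq K$ drops out and the possibly fractional replacements $y$ are seated, the ***linear deviation*** is
$$\operatorname{dev}(y,D)=\sum_{j\in FV}\frac1{u_j}\operatorname{dist}\Big(\sum_{i\in K\setminus D}w_{ij}+(Wy)_j,\ [l_j,u_j]\Big).$$
The ***loss*** of $A\subseteq N$ under a dropout distribution $\mathcal D$ is
$$\mathcal L(A;\mathcal D)=\mathbb E_{D\sim\mathcal D}\Big[\min_{R\subseteq A,\ |R|\le|D|}\operatorname{dev}(R,D)\Big].$$
Dropouts may be correlated, and we need only sample access to $\mathcal D$.

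Missing every quota by one seat costs $\Lambda:=\sum_{j\in FV}1/u_j$. By an error of "$s$ seats per quota" we mean an added loss of $s\Lambda$. Put $\omega_j=1/u_j$ for $j\in FV$ and $\omega_0=\Lambda$, and define
$$\|e\|_\omega=\sum_j\omega_j|e_j|=\max_{\theta\in\Theta}\theta\cdot e,\qquad \Theta=\prod_j[-\omega_j,\omega_j].$$
The weights $\omega_j$ sum to $2\Lambda$.

**Fairness.** The organizer specifies, by linear inequalities, a nonempty polytope $\mathcal X\subseteq\{x\in[0,1]^N:|x|\le a\}$ of acceptable selection probabilities. A typical choice gives everyone the same floor and ceiling. A lottery over sets of size at most $a$ is ***fair*** if its vector of selection probabilities lies in $\mathcal X$. Let $\mathrm{OPT}(\mathcal X,\mathcal D)$ be the least expected loss of a fair lottery. Without fairness constraints, this is the optimum studied by Assos et al.

**A fractional benchmark.** For $x\in[0,1]^N$, let
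$$\varphi(x,D)=\min\{\operatorname{dev}(y,D):\ 0\le y\le x,\ |y|\le|D|\}.$$
This is a linear program. Every lottery with selection probabilities $x$ satisfies
$$\mathbb E_A\Big[\min_{R\subseteq A,\ |R|\le|D|}\operatorname{dev}(R,D)\Big]\ge\varphi(x,D)\qquad\text{for every }D.\tag{1}$$
Indeed, $y_i=\Pr[i\in R]$ is feasible, and $\operatorname{dev}$ is convex in $y$.

Once $D$ is known, we round fractional replacements with the Gram–Schmidt walk.

**Lemma 2.1 (Bansal et al. [2018]).** *Given $z\in[0,1]^A$, a randomized polynomial-time algorithm returns $R\subseteq A$ with $\Pr[i\in R]=z_i$, such that each coordinate $e$ of $W(R-z)$ satisfies $\mathbb E\exp(\lambda e)\le\exp(Ct\lambda^2)$ for all real $\lambda$.*

## 3 Lottery-Alts, a randomized alternate selection algorithm

Fix $\varepsilon\in(0,1]$ and $x\in[0,1]^N$ with $|x|\le a$. The algorithm removes the binary digits of the selection probabilities one at a time.

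> **Algorithm 1: Lottery-Alts$(x,\varepsilon)$**
>
> 1. Set $p_i=\min\{1,(1+\varepsilon)x_i\}$. Add a dummy agent, with vector $0$, whose probability raises $\sum_i p_i$ to its ceiling $b$.
> 2. Let $h=\lceil\log_2(n+1)\rceil$ and $P_i=p_1+\dots+p_i$. Draw $U$ uniformly from $[0,1)$, and set $p_i^h=2^{-h}(\lfloor2^hP_i+U\rfloor-\lfloor2^hP_{i-1}+U\rfloor)$.
> 3. For $\ell=h,\dots,1$, pair up the agents in $O_\ell=\{i:2^\ell p_i^\ell\text{ is odd}\}$. In each pair, flip a fair coin to decide who gains $2^{-\ell}$ and who loses $2^{-\ell}$. Call the resulting vector $p^{\ell-1}$.
> 4. Return $A=\{i\in N:p_i^0=1\}$.

Step 2 moves each $p_i$ to an adjacent multiple of $2^{-h}$. Each $p^\ell$ consists of multiples of $2^{-\ell}$ in $[0,1]$ that sum to $b$, so $|O_\ell|$ is even. Steps 2 and 3 preserve expectations. Hence
$$|A|\le\lceil(1+\varepsilon)a\rceil\quad\text{always},\qquad\Pr[i\in A]=\min\{1,(1+\varepsilon)x_i\}.$$
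In particular, the ratio between two agents' chances is never further from $1$ than it is under $x$.

**Theorem 3.1 (Implementing a fractional plan).** *Let $A$ be drawn by Lottery-Alts$(x,\varepsilon)$. There is a randomized polynomial-time rule that, given $A$ and any fixed $y$ with $0\le y\le x$, returns $R'\subseteq A$ such that*
$$(1-\varepsilon)y_i\le\Pr[i\in R']\le(1+\varepsilon)y_i\quad\text{for all }i,\qquad \mathbb E\|W(R'-y)\|_\omega\le C\Lambda\sqrt t/\varepsilon.$$

**Theorem 3.2 (Main guarantee).** *Given $\mathcal X$ and sample access to $\mathcal D$, one can compute in polynomial time a vector $x\in\mathcal X$ such that the output $A$ of Lottery-Alts$(x,\varepsilon)$ satisfies*
$$\mathbb E\,\mathcal L(A;\mathcal D)\le\mathrm{OPT}(\mathcal X,\mathcal D)+C\Lambda\sqrt{|F|}/\varepsilon.$$
*Replacement sets attaining this bound can also be computed in polynomial time.*

For example, with fixed features and quotas proportional to $k$, the added loss is $O(1/(\varepsilon k))$.

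### 3.1 Small corrections cancel large noise

A random combination of $m$ vectors can have coordinates of order $\sqrt m$. The next lemma shows that changing each coefficient slightly leaves an error that depends neither on $m$ nor on the dimension.

**Lemma 3.3 (Cancellation).** *Let $V$ be a $d\times m$ matrix whose columns $v_i$ satisfy $\|v_i\|_2^2\le t$. Let $g$ be a standard Gaussian vector in $\mathbb R^m$, and let $\eta>0$. There is a function $\zeta=\zeta(g)\in[-\eta,\eta]^m$ such that $\mathbb E|(V(g-\zeta))_j|\le8\sqrt t/\eta$ for every $j$.*

*Proof.* By scaling, assume $t=1$. For $s\ge0$, set
$$\eta_s=2^{-s-1}\eta,\qquad\lambda_s=16/\eta_s^2,\qquad H_s=V^\top(VV^\top+\lambda_sI)^{-1}V.$$
Then $0\preceq H_s\preceq I$ and $(H_s^2)_{ii}\le(H_s)_{ii}\le1/\lambda_s$. Each singular value $\sigma$ of $V$ gives a singular value $\lambda_s\sigma/(\sigma^2+\lambda_s)$ of $V(I-H_s)$. Hence $\|V(I-H_s)\|\le\sqrt{\lambda_s}/2$.

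Start with $g^0=g$. Obtain $\zeta^s$ by clipping each coordinate of $H_sg^s$ to $[-\eta_s,\eta_s]$, and let $g^{s+1}=H_sg^s-\zeta^s$ be the excess. Then
$$Vg^s=V\zeta^s+V(I-H_s)g^s+Vg^{s+1}.\tag{2}$$

Each $g^s$ is an odd, $1$-Lipschitz, piecewise linear function of $g$. Let $J_s$ be its Jacobian. We claim that
$$\mathbb E[g^s(g^s)^\top]\preceq\mathbb E[J_sJ_s^\top]\preceq16^{-s}I.\tag{3}$$
The first inequality is the Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|_2^2$, applied to the linear functionals of $g^s$, which have mean zero.

We prove the second by induction, the case $s=0$ being clear. If (3) holds for $s$, then $\mathbb E(H_sg^s)_i^2\le16^{-s}/\lambda_s$. By Chebyshev's inequality, coordinate $i$ is clipped with probability at most $16^{-s-1}$. Let $\Pi$ be the diagonal $0/1$ matrix that marks the clipped coordinates. Almost everywhere $J_{s+1}=\Pi H_sJ_s$, so $J_{s+1}J_{s+1}^\top\preceq\Pi$. Taking expectations completes the induction.

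By (3), each coordinate of $V(I-H_s)g^s$ has $L^2$ norm at most $4^{-s}\sqrt{\lambda_s}/2=4\cdot2^{-s}/\eta$. Also $g^s\to0$ in $L^2$. Set $\zeta=\sum_s\zeta^s$ and sum (2) over $s$. ∎

We need a dual form of this statement, for fair coins.

**Lemma 3.4.** *Let $v_i$ and $\eta$ be as above, let $\sigma_i$ be independent uniform signs, and let $\psi:\mathbb R\to\mathbb R$ be $2$-Lipschitz. Then*
$$\mathbb E\max_{\theta\in\Theta}\sum_i\big[\sigma_i\psi(\theta\cdot v_i)-\eta|\theta\cdot v_i|\big]\le32\pi\Lambda\sqrt t/\eta.$$

*Proof.* We begin with the standard contraction argument. For any continuous $B$ and a single sign $\sigma$,
$$\begin{aligned}\mathbb E\max_\theta[B(\theta)+\sigma\psi(\theta\cdot v)]&=\tfrac12\max_{\theta,\theta'}[B(\theta)+B(\theta')+\psi(\theta\cdot v)-\psi(\theta'\cdot v)]\\&\le\tfrac12\max_{\theta,\theta'}[B(\theta)+B(\theta')+2|(\theta-\theta')\cdot v|]\\&=\mathbb E\max_\theta[B(\theta)+2\sigma\,\theta\cdot v].\end{aligned}$$
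Applying this to one index at a time, we may assume $\psi(z)=2z$.

Let $c=\sqrt{2\pi}$ and realize $\sigma_i$ as the sign of $g_i$, so that $2\sigma_i=\mathbb E[cg_i\mid\sigma]$. Take $\zeta$ from Lemma 3.3 with parameter $\eta/c$. By Jensen's inequality, our quantity is at most
$$\mathbb E\max_{\theta\in\Theta}\Big[c\,\theta\cdot Vg-\eta\sum_i|\theta\cdot v_i|\Big]\le c\,\mathbb E\|V(g-\zeta)\|_\omega\le c\cdot2\Lambda\cdot\frac{8c\sqrt t}{\eta}.\qquad∎$$

### 3.2 From coin flips to the lottery

Call fixed vectors $(v_i)_{i\in N}$ *admissible* if $\|v_i\|_\infty\le1$ and $\|v_i\|_2^2\le t$. The dummy agent always has vector $0$. Let $\psi_\alpha(z)=z+\alpha|z|$.

**Lemma 3.5.** *For admissible vectors and $0\le\alpha<\beta\le1$,*
$$\mathbb E\max_{\theta\in\Theta}\Big[\sum_ip_i\psi_\alpha(\theta\cdot v_i)-\sum_{i\in A}\psi_\beta(\theta\cdot v_i)\Big]\le\frac{C\Lambda\sqrt t}{\beta-\alpha}.$$

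*Proof.* Let $\eta_\ell=(\beta-\alpha)2^{-\ell/2}/3$. Set $\alpha_0=\beta$ and $\alpha_\ell=\alpha_{\ell-1}-\eta_\ell$, so that every $\alpha_\ell\ge\alpha$. Define
$$G_\ell(\theta)=\sum_ip_i^\ell\,\psi_{\alpha_\ell}(\theta\cdot v_i).$$
We have $\sum_i|p_i-p_i^h|\le1$ and $|\theta\cdot v_i|\le2\Lambda$. The expression in brackets is therefore at most $4\Lambda+G_h(\theta)-G_0(\theta)$.

For $i\in O_\ell$, write $p_i^\ell-p_i^{\ell-1}=\sigma_i2^{-\ell}$. These agents have $p_i^\ell\ge2^{-\ell}$, so
$$G_\ell(\theta)-G_{\ell-1}(\theta)\le2^{-\ell}\sum_{i\in O_\ell}\big[\sigma_i\psi_{\alpha_{\ell-1}}(\theta\cdot v_i)-\eta_\ell|\theta\cdot v_i|\big].$$
Condition on $p^\ell$, and split $O_\ell$ into the first and the second members of its pairs. Within each half, the signs are independent. Lemma 3.4, applied to each half, gives
$$\mathbb E\max_\theta(G_\ell-G_{\ell-1})\le C2^{-\ell/2}\Lambda\sqrt t/(\beta-\alpha).$$
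Summing over $\ell$ proves the lemma. ∎

*Proof of Theorem 3.1.* Let $v_i=(y_i/p_i)w_i$ if $0<p_i<1$, and let $v_i=0$ otherwise. For $\zeta\in[-\varepsilon,\varepsilon]^A$, define
$$z_i=\begin{cases}y_i&\text{if }p_i=1,\\(1+\zeta_i)y_i/p_i&\text{if }i\in A\text{ and }p_i<1,\\0&\text{if }i\notin A.\end{cases}$$
When $0<p_i<1$ we have $y_i/p_i\le1/(1+\varepsilon)$, so $z\in[0,1]^A$.

Choose $\zeta$ to minimize $\|W(y-z)\|_\omega$, which is a linear program. By the minimax theorem, its value is
$$\min_\zeta\Big\|\sum_ip_iv_i-\sum_{i\in A}(1+\zeta_i)v_i\Big\|_\omega=\max_{\theta\in\Theta}\Big[\sum_ip_i\psi_0(\theta\cdot v_i)-\sum_{i\in A}\psi_\varepsilon(\theta\cdot v_i)\Big].$$
By Lemma 3.5, this has expectation at most $C\Lambda\sqrt t/\varepsilon$. However $\zeta$ depends on $A$, we have $(1-\varepsilon)y_i\le\mathbb Ez_i\le(1+\varepsilon)y_i$. Finally, round $z$ to $R'$ by Lemma 2.1. This preserves expectations and adds $C\Lambda\sqrt t$ to the expected error. ∎

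*Proof of Theorem 3.2.* Draw $\lceil k^2n\ln(2n+2)\rceil$ dropout sets. Choose $x\in\mathcal X$ to minimize the sample average of $\varphi(x,D)$, which is one linear program.

The function $\varphi$ takes values in $[0,k\Lambda]$. Replacing $y$ by $\min(y,x')$ shows that $|\varphi(x,D)-\varphi(x',D)|\le\Lambda\|x-x'\|_1$. By Hoeffding's maximal inequality, the largest error of the sample average on the grid $\{0,1/n,\dots,1\}^N$ has expectation at most $\Lambda$. On the whole cube, it thus has expectation at most $3\Lambda$. Together with (1), this gives
$$\mathbb E_{x,D}\,\varphi(x,D)\le\mathrm{OPT}(\mathcal X,\mathcal D)+6\Lambda.$$

When $D$ is revealed, let $y$ attain $\varphi(x,D)$. Given $x$, this vector is independent of $A$. Take $R'$ from Theorem 3.1 and put $e=W(R'-y)$. Remove $(|R'|-|D|)_+\le|e_0|$ agents to obtain a feasible $R$. Each removal costs at most $\Lambda=\omega_0$, so $\operatorname{dev}(R,D)\le\varphi(x,D)+\|e\|_\omega$. Now take expectations. ∎

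The last step removes only $O(\sqrt t/\varepsilon)$ agents in expectation. Apart from this trimming, each agent's chance of being *seated* also follows the plan within a factor $1\pm\varepsilon$.

## 4 Robustness to adversarial dropouts

Theorem 3.1 assumes that the target $y$ does not depend on the draw. We now remove this assumption and bound the error in every quota.

**Theorem 4.1 (One draw for all dropout sets).** *Let $\delta\in(0,1)$, and put*
$$L=2+\ln\frac{d+2a}{\delta},\qquad\Delta=\frac{C(L+\sqrt{tL})\ln L}{\varepsilon}.$$
*With probability at least $1-\delta$, the output $A$ of Lottery-Alts$(x,\varepsilon)$ has the following property. For every $y$ with $0\le y\le x$, there is $R\subseteq A$ with*
$$|R|\le\lceil|y|\rceil\qquad\text{and}\qquad\|W(R-y)\|_\infty\le\Delta.$$
*Such an $R$ can be found in expected polynomial time.*

By (1), this one set $A$ comes within $\Lambda\Delta$ of every lottery with selection probabilities $x$, on every dropout set. That includes lotteries designed with advance knowledge of $D$.

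**Corollary 4.2 (Minimax and tail objectives).** *Let $\mathcal P$ be an explicitly described polytope of distributions on a given list of dropout sets. One can compute in polynomial time $x\in\mathcal X$ such that, with probability at least $1-\delta$,*
$$\max_{\mathcal D\in\mathcal P}\mathcal L(A;\mathcal D)\le\min_{\mu\text{ fair}}\ \max_{\mathcal D\in\mathcal P}\ \mathbb E_{A'\sim\mu}\,\mathcal L(A';\mathcal D)+\Lambda\Delta.$$

*Proof.* Minimize $\max_{\mathcal D\in\mathcal P}\mathbb E_{D\sim\mathcal D}\,\varphi(x,D)$ over $\mathcal X$. Dualizing the inner maximum makes this a linear program. Then apply (1) and Theorem 4.1. ∎

The adversary on the left sees the alternates, while the adversary on the right does not. Letting $\mathcal P$ contain all distributions on the list gives the minimax problem. Capping their densities relative to a reference distribution gives the mean loss over the worst tail of that distribution.

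### 4.1 Growing and eroding a convex body

Write $h_B(\theta)=\max_{z\in B}\theta\cdot z$. The next lemma controls all directions $\theta$ at once. It requires only a noise distribution that hides a shift by any one vector, as in differential privacy.

**Lemma 4.3.** *Let $Z$ have an even, positive, log-concave density $f$ on $\mathbb R^d$. Let $B$ be compact and convex, and let $\eta\in(0,1]$. For vectors $v_1,\dots,v_m$, put $\delta_i=\Pr[f(Z+3v_i)<f(Z)/(1+\eta)]$. If $\sigma_i$ are independent uniform signs, then with probability at least $1-2\Pr[Z\notin B]-\sum_i\delta_i$,*
$$\sum_i\sigma_i(\theta\cdot v_i)_+\le\eta\sum_i(\theta\cdot v_i)_++h_B(\theta)\qquad\text{for all }\theta\in\mathbb R^d.$$

*Proof.* Discard zero vectors. Set $B_0=B$ and
$$B_i=\begin{cases}B_{i-1}\cap(B_{i-1}-v_i)&\text{if }\sigma_i=+1,\\B_{i-1}+[0,(1+\eta)v_i]&\text{if }\sigma_i=-1,\end{cases}$$
where $[0,v]$ is a line segment. These sets are compact and convex, and once empty they remain empty.

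The first operation lowers the support function by at least $(\theta\cdot v_i)_+$. The second raises it by $(1+\eta)(\theta\cdot v_i)_+$. So if $0\in B_m$, then for all $\theta$,
$$0\le h_{B_m}(\theta)\le h_B(\theta)+\sum_i(\eta-\sigma_i)(\theta\cdot v_i)_+.$$
It remains to bound $\Pr[0\notin B_m]$.

Let $\mu$ be the law of $Z$, and fix $i$ and $B_{i-1}$. Call $z$ *good* if $f(z+3v_i)\ge f(z)/(1+\eta)$. By log-concavity, a good point satisfies the same inequality with any $c\in[0,3]$ in place of $3$.

Consider a line in direction $v_i$ that meets $B_{i-1}$, and let $z^*$ be its last point in that body. The first operation removes only points $z^*-sv_i$ with $s\in[0,1]$. The second adds all points $z^*+(1+\eta)sv_i$ with $s\in(0,1]$. The map between these two segments stretches length by $1+\eta$, and it moves each point forward by at most $3v_i$. On this line, the mass added is therefore at least the mass of the good points removed.

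Integrating over lines gives $\mathbb E[\mu(B_i)\mid B_{i-1}]\ge\mu(B_{i-1})-\delta_i/2$. Hence
$$\mathbb E[1-\mu(B_m)]\le\Pr[Z\notin B]+\tfrac12\sum_i\delta_i.$$
Since $f$ is even, a convex set that misses the origin has measure at most $1/2$. Markov's inequality finishes the proof. ∎

**Lemma 4.4.** *Let $v_1,\dots,v_m$ be admissible, let $\eta\in(0,1]$, and let $L\ge2$. With probability at least $1-(2d+m)e^{-L}$,*
$$\sum_i\sigma_i(\theta\cdot v_i)_+\le\eta\sum_i(\theta\cdot v_i)_++\frac{C(L+\sqrt{tL})\ln L}{\eta}\|\theta\|_1\qquad\text{for all }\theta.$$

*Proof.* Let $Y_1,\dots,Y_d$ be independent with density proportional to $e^{-\cosh y}$. Take $Z=\tau Y$, where $\tau=C_0(L+\sqrt{tL})/\eta$ and $C_0$ is a large constant. Since $\mathbb Ee^{(\cosh Y_j)/2}$ is finite, $\Pr[|Y_j|>C\ln L]\le e^{-L}$. So the cube $B$ of radius $C\tau\ln L$ has $\Pr[Z\notin B]\le de^{-L}$.

Fix $i$ and let $r=3v_i/\tau$, so that $|r_j|\le1$. Then $\ln(f(Z)/f(Z+3v_i))=\sum_jX_j$, where
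$$X_j=\sinh r_j\sinh Y_j+(\cosh r_j-1)\cosh Y_j.$$
We have $\mathbb EX_j\le Cr_j^2$ and $|X_j|\le2|r_j|\cosh Y_j$.

Let $s=4L/\eta\ge1$. For large $C_0$ we have $s|r_j|\le1/4$. The inequality $e^z\le1+z+z^2e^{|z|}$ then gives
$$\mathbb Ee^{sX_j}\le1+Csr_j^2+4s^2r_j^2\,\mathbb E\big[\cosh^2(Y_j)\,e^{(\cosh Y_j)/2}\big]\le e^{Cs^2r_j^2}.$$
Since $s^2\|r\|_2^2\le144L/C_0^2$, we get $\mathbb Ee^{s\sum_jX_j}\le e^L$ for large $C_0$. As $\ln(1+\eta)\ge\eta/2$, it follows that $\delta_i\le e^{L-s\eta/2}=e^{-L}$. Now apply Lemma 4.3. ∎

### 4.2 Proof of Theorem 4.1

Fix admissible vectors and $\eta\in(0,1)$. We first show that, with probability at least $1-\delta$,
$$(1-\eta)\sum_ip_i(\theta\cdot v_i)_+\le\sum_{i\in A}(\theta\cdot v_i)_++\frac{C(L+\sqrt{tL})\ln L}{\eta}\|\theta\|_1\qquad\text{for all }\theta.\tag{4}$$

At level $\ell$, apply Lemma 4.4 to both halves of $O_\ell$, with parameters $\eta_\ell=\eta2^{-\ell/2}/3$ and $L_\ell=L+2\ell$. Since $|O_\ell|\le2^\ell b$ and $b\le2a$, the total failure probability is at most
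$$\sum_{\ell\ge1}2(2d+2^\ell b)e^{-L-2\ell}\le(d+b)e^{-L}\le\delta.$$
Outside this event, $G_\ell(\theta):=\sum_ip_i^\ell(\theta\cdot v_i)_+$ satisfies
$$(1-\eta_\ell)G_\ell(\theta)\le G_{\ell-1}(\theta)+C2^{-\ell/2}\frac{(L_\ell+\sqrt{tL_\ell})\ln L_\ell}{\eta}\|\theta\|_1.$$
Chain these inequalities, using $\prod_\ell(1-\eta_\ell)\ge1-\eta$ and $L_\ell\le(1+\ell)L$. Step 2 of the algorithm adds at most $\|\theta\|_1$. This proves (4).

Now take $\eta=\varepsilon/(1+\varepsilon)$. Let $v_i=w_i$ when $p_i<1$, and let $v_i=0$ otherwise. Agents with $p_i<1$ have $(1-\eta)p_i=x_i$, and the others always belong to $A$. Hence, for every $0\le y\le x$,
$$\min_{z\in[0,1]^A}\|W(y-z)\|_\infty=\max_{\|\theta\|_1\le1}\Big[\theta\cdot Wy-\sum_{i\in A}(\theta\cdot w_i)_+\Big]\le\frac{C(L+\sqrt{tL})\ln L}{\varepsilon},$$
where we used $\theta\cdot Wy\le\sum_ix_i(\theta\cdot w_i)_+$.

Find a minimizing $z$ by linear programming. With probability at least $1/2$, Lemma 2.1 rounds it with error $C\sqrt{t\ln d}$ in every coordinate, and we repeat until it does. Finally, remove agents until at most $\lceil|y|\rceil$ remain. The number removed is at most the error in coordinate $0$, so this at most doubles the error. ∎

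## 5 Optimality of the guarantees

Our first lower bound matches Theorem 3.2 in both parameters. It holds even if optimal replacement sets are supplied for free.

**Theorem 5.1 (Computational lower bound).** *There are constants $c,\varepsilon_0,F_0>0$ such that the following holds for every fixed $\varepsilon\in(0,\varepsilon_0]$ and $|F|\ge F_0$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm returns, on every instance, a set $A$ with $|A|\le\lceil(1+\varepsilon)a\rceil$ and*
$$\mathbb E\,\mathcal L(A;\mathcal D)\le\min_{|A'|\le a}\mathcal L(A';\mathcal D)+c\Lambda\sqrt{|F|}/\varepsilon.$$
*This holds even if panelists drop out independently, with known probabilities in $\{0,\frac12,1\}$.*

In particular, some extra budget is necessary for any efficient guarantee that depends only on $|F|$. The proof is in Appendix A.1. It uses about $1/\varepsilon^2$ copies of a hard matching problem, and the dropouts switch each copy on or off at random. The copies' imperfections add up to errors of order $1/\varepsilon$, and a norm embedding multiplies these by $\sqrt{|F|}$.

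Our second lower bound shows that logarithms are unavoidable against an adversary.

**Theorem 5.2 (Adversarial lower bound).** *Fix $\varepsilon\in(0,1/8]$. For every sufficiently large even $Q$ and every $2\le|F|\le Q^{1/4}$, there is an instance with $n=k=Q^3$ and $a=n/2$ with the following property. For every $A$ with $|A|\le\lceil(1+\varepsilon)a\rceil$, there is a dropout set $D$ such that:*

1. *Some lottery over sets of size $a$, which selects each agent with probability $1/2$, can always restore the quotas exactly.*
2. *Every $R\subseteq A$ with $|R|\le|D|$ misses some quota by $\Omega\big((\log n+\sqrt{|F|\log n})/\varepsilon\big)$ seats.*

The proof is in Appendix A.2. With $x_i=1/2$ for all $i$ and constant $\delta$, it shows that Theorem 4.1 is tight up to a factor $O(\log\log n)$.

## 6 Discussion

Our results reduce the trade-off between randomness and robustness to the choice of selection probabilities. Once these are fixed, a lottery that ignores all features and all dropout predictions is nearly as robust as any other.

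**Extension: alternates who drop out.** Suppose that each retained agent $i$ shows up independently with probability $q_i>0$, and that all $x_i\le1/(1+\varepsilon)$. Then Theorems 3.1 and 4.1 hold for targets with $0\le y_i\le q_ix_i$, seating only agents who show up.

To see this, condition on $A$. The set $A'$ of those who show up can be generated from $(q_i)_{i\in A}$ as in Steps 2 and 3, by rounding each coordinate with its own independent randomness. Lemma 3.5 and inequality (4) hold for this process by the same proofs. We chain the two stages as follows.

- For Theorem 3.1, put $v_i=y_iw_i/(p_iq_i)$, with $v_i=0$ if $p_i=0$. Apply Lemma 3.5 to $A$ with vectors $q_iv_i$ and $(\alpha,\beta)=(0,\varepsilon/2)$. Then apply it to $A'$ with vectors $v_i$ and $(\alpha,\beta)=(\varepsilon/2,\varepsilon)$. The bounds add because $\psi_\alpha$ is positively homogeneous.
- For Theorem 4.1, apply (4) to $A$ with vectors $q_iw_i$, and then to $A'$ with vectors $w_i$. Use $\eta=\varepsilon/4$ and failure probability $\delta/2$ each time, noting that $(1-\varepsilon/4)^2(1+\varepsilon)\ge1$.

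The remaining steps are unchanged. This also lets an organizer draw an entire assembly with target seating probabilities $\pi_i\le q_i/(1+\varepsilon)$, by taking $x_i=\pi_i/q_i$ and $y=\pi$. Any procedure that achieves these probabilities must retain $\sum_i\pi_i/q_i$ people in expectation. Ours retains $1+\varepsilon$ times that number, rounded up, and achieves them within a factor $1\pm\varepsilon$.

**Future work: small assemblies.** Our guarantees are asymptotic. We have not optimized the constants or run experiments. For small panels, it would be useful to compare Lottery-Alts, followed by exact optimization of the replacements, with the method of Assos et al.

**Future work: implicit adversaries.** Theorem 4.1 covers all dropout sets, but computing $x$ in Corollary 4.2 takes time polynomial in the length of the list. For the family of all sets of at most $m$ dropouts, this is polynomial if $m$ or $|FV|$ is bounded, since only group counts matter. We do not resolve the general case, or whether the factor $\log L$ can be removed.

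## A Supplemental Materials from Section 5

Notation introduced in each subsection is local to it.

### A.1 Proof of Theorem 5.1

We reduce from three-dimensional matching, with three sides of $M$ elements each and a set $\mathcal T$ of triples. Petrank [1994] gives constants $\nu,\gamma>0$ for which the following is NP-hard, even when every element lies in between $1$ and $\nu$ triples. The task is to distinguish instances with a perfect matching (YES) from those in which every matching has size at most $(1-\gamma)M$ (NO).

We also use a standard embedding of Kashin type. There is an integer constant $\kappa$ such that, for every $m$, some $G\in\{\pm1\}^{\kappa m\times m}$ satisfies
$$\|Gz\|_1\ge m\|z\|_2\ge\sqrt m\,\|z\|_1\qquad\text{for all }z.\tag{5}$$
Indeed, by the Paley–Zygmund inequality, a random sign vector $g$ has $|g\cdot z|\ge\|z\|_2/2$ with probability at least $3/16$. These events form a class of VC dimension $O(m)$. So for a large constant $\kappa\ge16$, some sample of $\kappa m$ rows has at least a $1/8$ fraction in each event, which gives (5).

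Set
$$m=\Big\lfloor\frac{|F|-2}{3\kappa}\Big\rfloor,\qquad r=\Big\lfloor\Big(\frac{\gamma}{36\nu\varepsilon}\Big)^2\Big\rfloor,\qquad P=3m.$$
Choose $F_0$ and $\varepsilon_0$ so that $m,r\ge1$. By taking disjoint copies of the matching instance, we may assume that $M$ is sufficiently large and divisible by $m$. Partition each side into blocks of $m$ elements.

**Constructing the pool.** Each pool agent carries a triple. For each $j\in[r]$, the pool has two *columns*. Column $(j,1)$ is a copy of $\mathcal T$. Column $(j,0)$ consists of $M$ disjoint triples, which need not belong to $\mathcal T$. The budget is $a=2rM$.

One feature records the agent's column, and one records the pair index $j$. For each side and each row $g$ of $G$, there is also an *embedding feature*. If the agent's element on that side has position $i$ in its block, the value of this feature consists of the block and the sign $g_i$. This creates $6\kappa M$ embedding groups. Every feature also has a neutral value with quotas $[0,k]$. Any remaining features are neutral for everyone.

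**Constructing the panel.** Let $s=(2rPM^2)^2$ and $U=2P(2s+1+n)$. Each panelist belongs to at most one non-neutral group, so we can specify the groups separately. Call the total replacement weight in a group its *load*.

- An embedding group has $l=u=U$ panelists. Exactly $r$ times the number of elements that define the group drop out surely, and the rest never drop out.
- A pair group has $l=u=U/(2P)$ panelists. Exactly $M$ drop out surely, and the rest never drop out.
- Column $(j,0)$ has $M$ panelists, who all drop out. Its quotas are $[M,U/P]$.
- Column $(j,1)$ has $2s+1$ panelists, who each drop out with probability $1/2$. Its quotas are $[s+M,U/(2P)]$.

Add $n$ entirely neutral panelists who surely drop out, so that $|y|\le|D|$ always holds. The instance has polynomial size, and the panel satisfies its quotas. The neutral quotas and the upper quotas on columns are never violated. Moreover,
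$$U\Lambda\le6\kappa M+5rP+|F|\le7\kappa M.\tag{6}$$

**The random switches.** Let $\xi_j$ be $s+M$ minus the number of panelists who stay in column $(j,1)$. Call column $(j,1)$ *active* if $\xi_j\ge M$, and otherwise call column $(j,0)$ active. These choices are independent fair coin flips.

If the two columns have loads $n_0\le M$ and $n_1$, their three groups contribute
$$P\big[\,2|n_0+n_1-M|+(M-n_0)+2(\xi_j-n_1)_+\big]\tag{7}$$
to $U\cdot\operatorname{dev}$. The bracket is always at least $n_1$, and it is also at least $(2\xi_j-M)+n_0$. Put $\beta_j=P(2\xi_j-M)\mathbf 1[\xi_j\ge M]$. Then (7) is at least $\beta_j$ plus $P$ times the load of the inactive column. The number $\beta=\sum_j\mathbb E\beta_j$ is computable in polynomial time.

**YES instances.** Retain every column $(j,0)$, and a perfect matching in every column $(j,1)$. Seat the retained agents of the active columns. Each element is then covered exactly $r$ times, so all embedding quotas are met.

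Expression (7) equals $\beta_j$ unless $0<\xi_j<M$. That event has probability at most $M/\sqrt s$ and costs at most $2PM$. Therefore
$$U\min_{|A'|\le a}\mathcal L(A';\mathcal D)\le\beta+1.\tag{8}$$

**NO instances.** Let $|A|\le\lceil(1+\varepsilon)a\rceil\le(1+2\varepsilon)a$. We bound $\mathbb E\varphi(A,D)$ from below. Adding agents cannot increase it, so assume $|A|\ge a$.

For an element $e$, let $S_e$ count the retained agents in active columns whose triple contains $e$. Consider any fractional replacement, and let $I$ be its total weight on inactive columns. Let $z_e$ be its coverage of $e$ minus $r$. Then
$$\|z\|_1\ge\sum_e(r-S_e)_+-3I.$$
For a block and a row $g$, the two corresponding embedding groups contribute at least $|g\cdot z_{\text{block}}|$ to $U\cdot\operatorname{dev}$. By (5), the embedding groups together contribute at least $\sqrt m\|z\|_1$. The switches contribute at least $\sum_j\beta_j+PI$, and $P\ge3\sqrt m$. Hence
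$$U\,\mathbb E\varphi(A,D)\ge\beta+\sqrt m\sum_e\mathbb E(r-S_e)_+.\tag{9}$$

Let $o_e\le r$ count the columns $(j,1)$ in which $A$ covers $e$ at least twice. Within such a column, deleting the retained triples that contain a multiply covered element leaves a matching. Since $A$ has at least $rM$ agents in the columns $(j,1)$, we obtain $\sum_eo_e\ge\gamma rM/\nu$.

The variable $S_e-\mathbb ES_e$ is a sum of independent signs with fixed coefficients. Each column $(j,0)$ covers $e$ at most once, so at least $o_e$ of these coefficients have magnitude at least $1/2$. By symmetry and Khintchine's inequality,
$$\mathbb E|S_e-r|\ge\mathbb E|S_e-\mathbb ES_e|\ge\sqrt{o_e/8}\ge\frac{o_e}{3\sqrt r}.$$
Also, $\sum_e(\mathbb ES_e-r)=\frac32|A|-3rM\le6\varepsilon rM$. Using $(r-S)_+=\frac12(|S-r|-(S-r))$ and our choice of $r$,
$$\sum_e\mathbb E(r-S_e)_+\ge\frac12\Big(\frac{\gamma M\sqrt r}{3\nu}-6\varepsilon rM\Big)\ge\frac{\gamma M\sqrt r}{12\nu}.\tag{10}$$

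**Distinguishing the cases.** Suppose an algorithm as in the theorem exists. On YES instances, (1), (6), and (8) show that its output satisfies
$$U\,\mathbb E\varphi(A,D)\le\beta+1+7c\kappa M\sqrt{|F|}/\varepsilon.$$
On NO instances, (9) and (10) show that the same quantity is at least $\beta+\gamma M\sqrt{mr}/(12\nu)$. Since $\sqrt{mr}=\Theta(\sqrt{|F|}/\varepsilon)$, the two bounds differ by at least $1$ for a small absolute $c$ and large $M$.

The value $\varphi(A,D)$ is polynomially bounded and computable by linear programming. Polynomially many independent draws of $(A,D)$ therefore distinguish the two cases. ∎

### A.2 Proof of Theorem 5.2

We use the robust null space property of random sign matrices [Foucart and Rauhut, 2013, Theorems 6.13 and 9.2]. There is a constant $C_1\ge1$ such that, whenever $m\ge C_1s\ln Q$, some $G\in\{\pm1\}^{m\times Q}$ satisfies
$$\|z_S\|_1\le\tfrac12\|z_{S^c}\|_1+C\sqrt s\,\|Gz\|_\infty\qquad\text{for all }z\text{ and all }|S|\le s.\tag{11}$$
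Let $m=|F|-2$ and $s=\max\{1,\lfloor m/(C_1\ln Q)\rfloor\}$. If $s\ge2$, take $G$ as in (11). Otherwise take any sign matrix.

**Instance construction.** The pool is a grid with $Q$ columns and $Q^2$ rows, with the rows divided into $Q$ blocks of size $Q$. One feature records an agent's row, and one records their column. For each row $g$ of $G$, a further feature records the agent's block and the sign $g_i$, where $i$ is the position of the agent's row within the block. The panel is a copy of the pool, and all quotas are tight. Empty groups are omitted.

**Finding a sparse rectangle.** This step is a variant of the imbalance argument of Erdős and Spencer [1972]. Fix $A$, and let $r$ be the largest even integer at most $\ln Q/(160\varepsilon^2)$. By Markov's inequality, $A$ has density at most $1/2+\varepsilon$ in at least an $\varepsilon/2$ fraction of the rows.

Draw $r$ columns independently and uniformly. Call a row *sparse* if it meets $A$ in at most $(1/2-\varepsilon)r$ of these draws. For integer $qr$, we have
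$$\Pr[\mathrm{Bin}(r,p)=qr]\ge\frac{e^{-r\,\mathrm{KL}(q\|p)}}{r+1},\qquad\mathrm{KL}(q\|p)\le\frac{(p-q)^2}{p(1-p)}.$$
Take $p=1/2+\varepsilon$ and $qr=\lfloor(1/2-\varepsilon)r\rfloor$. Each row of density at most $1/2+\varepsilon$ is then sparse with probability at least $e^{-40\varepsilon^2r}/(r+1)\ge Q^{-1/4}/(r+1)$.

The draws collide with probability at most $r^2/Q$. So for large $Q$, some set $T$ of $r$ distinct columns makes at least $2Q^{3/2}$ rows sparse. At least $\sqrt Q$ blocks then contain at least $\sqrt Q$ sparse rows each. Choose $r$ such blocks and $s$ sparse rows in each, and call the resulting set of rows $S$.

Color $S\times T$ as a checkerboard, and let $D$ be the panel's copy of one color class. Either color class of the pool restores all quotas exactly. Retaining a random one of the two, together with a uniformly random half of the remaining agents, proves the first claim.

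**Bounding the violation.** Suppose $R\subseteq A$ has $|R|\le|D|$ and misses each quota by at most $\Delta$. For each row, let $z$ record the count in $R$ minus the count in $D$.

The quotas on the columns in $T$ leave at most $r\Delta$ members of $R$ outside those columns. At most $(1/2-\varepsilon)r^2s$ members lie in $S\times T$, whereas $|D|=r^2s/2$. Hence
$$\|z_S\|_1\ge\varepsilon r^2s-r\Delta.\tag{12}$$

Now restrict $z$ and $S$ to one chosen block. If $s=1$, the row quota gives $\|z_S\|_1\le\Delta$. If $s\ge2$, the sign features give $\|Gz\|_\infty\le2\Delta$ and $|\sum_iz_i|\le2\Delta$. Since $z\ge0$ outside $S$, we have $\|z_{S^c}\|_1\le\|z_S\|_1+2\Delta$. Then (11) gives $\|z_S\|_1\le C\sqrt s\,\Delta$.

Summing over the $r$ blocks and comparing with (12), we conclude that
$$\Delta=\Omega(\varepsilon r\sqrt s)=\Omega\Big(\frac{\ln Q+\sqrt{|F|\ln Q}}{\varepsilon}\Big).\qquad∎$$
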